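# A network preconditioner for the Stokes and Biot equations with clamped boundaries of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block preconditioners for the Stokes and Biot equations usually approximate the pressure Schur complement by a mass matrix, so they deteriorate with the inf-sup constant of the domain. We remove this dependence. Consider a shape-regular simplicial mesh of $N$ elements in dimension $d=2,3$, with continuous displacements of degree at least $d$ and piecewise constant pressures. The clamped (no-slip) boundary is arbitrary. The traction boundary is empty or lies on the boundary of a fixed, partly clamped Lipschitz container. Let $L$ be the logarithm of the ratio of the overall diameter to the smallest element size.

We construct a resistor network with $O(NL)$ edges whose energy is equivalent to the Stokes Schur complement up to a factor $O(L^3)$ in two dimensions and $O(L^7)$ in three. For the Biot model with constant shear modulus, this gives a block diagonal preconditioner with condition number $O(L^{3/2})$ or $O(L^{7/2})$. The bounds are uniform in elementwise constant Lamé parameter $\lambda$, storage and scalar permeability. After a randomized setup, one application costs $O(NL^4)$ operations.

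## 1 Introduction

The Biot model describes a deformable porous solid saturated with fluid. Each implicit time step requires the solution of a symmetric indefinite system, whose incompressible limit contains the Stokes equations. A standard way to precondition it is to find norms in which it is uniformly well-posed and to apply their Riesz maps [2–5]. Chen, Hong, Xu and Yang [1] derive several block preconditioners in this way and show their robustness in the material and discretization parameters.

These estimates still depend on the shape of the domain. The mechanical contribution to the pressure block is replaced by a mass matrix, and the quality of this replacement is governed by an inf-sup constant. In a channel with clamped walls, the constant is proportional to the ratio of width to length [6]. It is also small in pore spaces and vessel networks.

Remedies have been developed for channel-dominated domains [7], slender domains [8] and periodic arrays of pillars [9]. Diffusion-like pressure blocks have been studied numerically for rock samples [10], and resistor networks have long served as approximate models of pore spaces [11]. We know of no spectral estimate of this kind for general geometries.

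For scalar diffusion, graph Laplacian solvers give nearly linear complexity on every shape-regular mesh [12–14]. Combinatorial preconditioners with superlinear bounds are known for certain trusses [15, 16]. For the Stokes equations on general domains, the best bounds we know are those of nested dissection: $O(N^{3/2})$ for $d=2$ and $O(N^2)$ for $d=3$, with classical matrix multiplication.

Our main result, Theorem 1, is that the Stokes Schur complement $S$ and the energy $\mathcal N$ of an explicit network satisfy
$$
L^{-\gamma}\mathcal N\lesssim S\lesssim L^2\mathcal N,\qquad \gamma=1\ \ (d=2),\qquad \gamma=5\ \ (d=3). \tag{1}
$$
It holds for the elements of Section 2 on every shape-regular mesh, graded or not. The clamped boundary is unrestricted, and the traction boundary is subject to Assumption A below. The network supplies the pressure seminorm required by the framework of [1]. As a result, for constant shear modulus, the Stokes and Biot systems can be solved in nearly linear time whenever the ratio of diameter to smallest element size is polynomial in $N$ (Theorem 2).

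Several ingredients are classical. The divergence equation is known to be related to Poincaré inequalities weighted by the distance to the boundary [17, 18]. In three dimensions, distance is not the right quantity, because a dense cloud of very small obstacles can be invisible to the flow [19]. Following the idea of negligible sets in [20], we disregard such obstacles, and we measure them by Hausdorff content as in Frostman's lemma [21]. The main new step is to build test fields that vanish on an arbitrary negligible set without creating uncontrolled divergence (Sections 4.3 and 4.4).

Section 2 introduces the discrete problem. Section 3 reduces its preconditioning to an estimate of $S$, which is proved in Section 4. Section 5 presents the preconditioners.

## 2 The Biot model

Let $\mathcal T$ be a conforming, shape-regular mesh of $N$ closed simplices in $\mathbb R^d$, $d\in\{2,3\}$, and let $\Omega$ be the interior of their union. We do not require $\Omega$ to be Lipschitz or connected. Elements $T$ and faces $F$ have diameters $h_T$ and $h_F$, and $h=\min_T h_T$. Each boundary face is either *clamped* or *free*, where free means that the traction is prescribed. Let $K$ be the union of the closed clamped faces.

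**Assumption A.** One of the following holds.

1. There are no free faces. In this case $H=\operatorname{diam}\Omega$.
2. $\Omega$ lies in a fixed bounded Lipschitz domain $\Omega_0$, and all free faces lie in $\partial\Omega_0\setminus\Gamma_0$, for a fixed nonempty relatively open set $\Gamma_0\subset\partial\Omega_0$. In this case $H=\operatorname{diam}\Omega_0$.

An example of the second case is a box with a clamped bottom, arbitrary openings in its other sides, and arbitrary fixed obstacles inside. Put
$$L=2+\log_2(H/h).$$

Let $\mathbb U$ consist of the continuous piecewise polynomial vector fields of a fixed degree at least $d$ that vanish on $K$. Let $\mathbb V$ be the lowest-order Raviart–Thomas space, with zero flux on any chosen set of boundary faces. Let $\mathbb Q$ be the space of piecewise constants, extended by zero outside $\Omega$, and let $\Pi$ be the $L^2$ projection onto it.

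The constants in $\lesssim$, $\eqsim$ and $O(\cdot)$ depend only on the shape regularity, on the polynomial degree and, in case 2, on $(\Omega_0,\Gamma_0)$. Shape regularity implies that $\log N\lesssim L$, and that a cube of side $\ell$ meets $O(1)$ elements with $h_T>\ell$.

With the scaling of [1], a time step seeks $(u,v,p)\in\mathbb U\times\mathbb V\times\mathbb Q$ such that, for all $(w,z,q)$ in the same space,
$$
\begin{aligned}
2\mu(\epsilon(u),\epsilon(w))+(\lambda\Pi\operatorname{div}u,\operatorname{div}w)+(p,\operatorname{div}w)&=(f,w),\\
(\kappa v,z)+(p,\operatorname{div}z)&=(r,z),\\
(\operatorname{div}u+\operatorname{div}v,q)-(\xi p,q)&=(g,q).
\end{aligned}\tag{2}
$$
Here $\epsilon$ is the symmetric gradient and $\mu>0$ is constant. The Lamé parameter $\lambda>0$, the scaled inverse permeability $\kappa>0$ and the scaled storage $\xi\ge0$ are arbitrary functions in $\mathbb Q$. Unlike [1], we include the usual projection $\Pi$ that prevents volumetric locking.

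As in [4, 5], introduce the total pressure $\varphi=p+\lambda\Pi\operatorname{div}u$. With $x=(u,v)$ and $y=(\varphi,p)$, problem (2) is equivalent to the problem with bilinear form
$$
\mathcal A(x,y;x',y')=a(x,x')+b(x',y)+b(x,y')-c(y,y'), \tag{3}
$$
where
$$
\begin{aligned}
a(x,x)&=2\mu\|\epsilon(u)\|^2+\|\kappa^{1/2}v\|^2,\\
b(x,y)&=(\operatorname{div}u,\varphi)+(\operatorname{div}v,p),\\
c(y,y)&=\|\lambda^{-1/2}(\varphi-p)\|^2+\|\xi^{1/2}p\|^2 .
\end{aligned}
$$
In (3) we also allow $\lambda=\infty$. If $\lambda=\infty$ everywhere, the equations for $(u,\varphi)$ are the Stokes equations.

## 3 Well-posedness and preconditioning

The following is a variant of Theorem 1 in [1]. The condition number is the ratio of the largest to the smallest modulus of an eigenvalue.

**Lemma 1.** *Suppose that $a$ and*
$$\Sigma(y)=\sup_x \frac{b(x,y)^2}{a(x,x)}+c(y,y)$$
*are positive definite. Let quadratic forms $\hat a,\hat\Sigma$ satisfy $\hat a\eqsim a$ and $c\lesssim\hat\Sigma\lesssim\Sigma\lesssim\Theta\hat\Sigma$, with $\Theta\ge1$. Then $\operatorname{diag}(\hat a,\hat\Sigma)^{-1}\mathcal A$ has condition number $O(\Theta^{1/2})$.*

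*Proof.* Given $(x,y)$, define $z$ by $a(z,\cdot)=b(\cdot,y)$, so that $\Sigma(y)=a(z,z)+c(y,y)$. Then
$$
\mathcal A(x,y;x+z,-y)=a(x,x)+a(x,z)+\Sigma(y)\ge\tfrac12\big(a(x,x)+\Sigma(y)\big).
$$
Moreover, $a(x+z,x+z)+\Sigma(y)\le3(a(x,x)+\Sigma(y))$. This gives a uniform inf-sup condition in the norm defined by $(a,\Sigma)$, and hence in the weaker norm defined by $(\hat a,\hat\Sigma)$. In the latter norm, $a$ and $c$ have norm $O(1)$, and $b$ has norm $O(\Theta^{1/2})$. ∎

The difficult part of $\Sigma$ is the Stokes Schur complement
$$
S(q)=\sup_{u\in\mathbb U}\frac{(q,\operatorname{div}u)^2}{\|\epsilon(u)\|^2},\qquad q\in\mathbb Q .
$$
We first compare it with a form on the whole space. Let $\mathbb H$ consist of the fields in $H^1(\mathbb R^d)^d$ with zero trace on all clamped faces. Let $\mathcal F$ be the set of interior and free faces, and let $[q]_F$ denote a jump. Define
$$
\|w\|_{\mathbb H}^2=\|\nabla w\|^2+H^{-2}\|w\|^2,\qquad
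S_c(q)=\sup_{w\in\mathbb H}\frac{(q,\operatorname{div}w)^2}{\|w\|_{\mathbb H}^2},\qquad
J(q)=\sum_{F\in\mathcal F}h_F^d[q]_F^2 .
$$

Every $u\in\mathbb U$ has an extension $\tilde u\in\mathbb H$ with
$$
\|\tilde u\|_{\mathbb H}\lesssim\|\epsilon(u)\|. \tag{4}
$$
In case 1 of Assumption A, extend by zero and use the first Korn inequality and the Friedrichs inequality. In case 2, the extension by zero belongs to $H^1(\Omega_0)^d$ and vanishes on $\Gamma_0$. Apply the Korn inequality and an extension operator of the fixed domain $\Omega_0$.

**Lemma 2.** *For $q\in\mathbb Q$, we have $J(q)\lesssim S(q)\eqsim S_c(q)$.*

*Proof.* Estimate (4) gives $S\lesssim S_c$. Let $b_F$ be the face bubble of degree $d$. The field $u=\sum_{F\in\mathcal F}h_F[q]_Fb_Fn_F$ lies in $\mathbb U$ and satisfies $(q,\operatorname{div}u)\eqsim J(q)$ and $\|\nabla u\|^2\lesssim J(q)$. Hence $J\lesssim S$.

For $w\in\mathbb H$, define a continuous piecewise linear field $Iw\in\mathbb U$ as follows. At a vertex $z\in K$ its value is zero. At any other vertex $z$, its value is the mean of $w$ over one element containing $z$.

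Given $T\ni z$, let $\omega$ be the union of the elements reachable from $T$ across faces containing $z$. We claim that either $\omega$ has a clamped face containing $z$, or $\omega$ includes all elements at $z$. Suppose it has no such face. Then, near $z$, the boundary of $\omega$ is empty in case 1 and lies in $\partial\Omega_0$ in case 2. The claim follows because $z$ has arbitrarily small neighborhoods whose intersection with $\Omega_0$ is connected.

In both situations, the Poincaré and trace inequalities on the $O(1)$ face-connected elements of $\omega$ give
$$|\bar w_T-Iw(z)|\lesssim h_T^{1-d/2}\|\nabla w\|_\omega,$$
where a bar denotes a mean value. Consequently
$$\sum_Th_T^{-2}\|w-Iw\|_T^2+\|\nabla Iw\|^2\lesssim\|\nabla w\|^2.$$
Another use of the trace inequality yields
$$
(q,\operatorname{div}w)=(q,\operatorname{div}Iw)+\sum_{F\in\mathcal F}[q]_F\int_F(w-Iw)\cdot n_F
\lesssim\big(S(q)+J(q)\big)^{1/2}\|\nabla w\| .
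$$
Thus $S_c\lesssim S$. ∎

## 4 A network norm for the pressure

### 4.1 The network

For $j\ge0$, tile $\mathbb R^d$ by closed dyadic cubes of side $\ell_j=2^{-j}H$, called the cubes of level $j$. A cube $Q$ has side $\ell(Q)$ and center $x_Q$, and $3Q$, $5Q$ denote its concentric dilates.

Call $Q$ *active* if it meets an element with $h_T\le\ell(Q)$. The parent of an active cube is active. Each level has at most $3^dN$ active cubes, and there are none of side less than $h$. Starting from the small cubes, define
$$
m(Q)=\begin{cases}
0,&Q\text{ inactive},\ Q\cap K=\emptyset,\\
\ell(Q)^{d-2},&Q\text{ inactive},\ Q\cap K\ne\emptyset,\\
\min\Big\{\ell(Q)^{d-2},\ \sum_{Q'\text{ child of }Q}m(Q')\Big\},&Q\text{ active}.
\end{cases}
$$

Fix $\delta=1/3000$. Call $Q$ *clear* if $m(Q')\le\delta\,\ell(Q)^{d-2}$ for all $3^d$ cubes $Q'\subset3Q$ of the same level. Otherwise call it *blocked*.

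Two clear cubes are *linked* if they have the same level and share a side of dimension $d-1$, or if one is the parent of the other. The level of a link is that of its smaller cube. A link of level $j$ has weight $\ell_j^d$.

The vertices of the network are the elements, the clear active cubes, and a ground vertex with value zero. Each inactive cube is identified with one element whose interior meets it, or with the ground if there is no such element. Thus a function $q\in\mathbb Q$ assigns a value $\pi_Q$ to every inactive cube. Given also values $\pi_Q$ on the clear active cubes, put
$$
\mathcal N(q,\pi)=J(q)+\sum_j\ell_j^d\sum_{\substack{\text{links }QQ'\text{ of level }j\\ \text{with an active end}}}(\pi_Q-\pi_{Q'})^2,
\qquad
\mathcal N(q)=\min_\pi\mathcal N(q,\pi). \tag{5}
$$
The first form is that of a graph Laplacian with positive weights. Only levels with $\ell_j\ge h/2$ contribute. There are at most $L$ of these, so the graph has $O(NL)$ edges.

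The graph can be built in $O(NL)$ operations. On a level $j\ge1$, it suffices to inspect the $O(N)$ cubes contained in $3A$ for some active $A$ of level $j-1$. Their lists of intersecting elements have total length $O(N)$ and are obtained from the lists of their parents. A pass in the opposite direction computes $m$.

The next lemma controls the links omitted from (5).

**Lemma 3.** *Let $J_j(q)=\ell_j^d\sum_R(\operatorname{osc}_Rq)^2$. Here $R$ ranges over the clear inactive cubes of level $j$, and over the unions $Q\cup Q'$ for links of level $j$ with two inactive ends. Then*
$$\sum_jJ_j(q)\lesssim J(q),\qquad J_j(q)\lesssim(\ell_j/h)J(q).$$

*Proof.* Each $R$ is convex and disjoint from $K$. It meets only $O(1)$ faces, all in $\mathcal F$ and all with $h_F\gtrsim\ell_j$. Following a generic segment in $R$ shows that the essential oscillation of $q$ is at most the sum of $|[q]_F|$ over these faces. Each such face meets $O((h_F/\ell_j)^{d-1})$ of the sets $R$. Hence
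$$J_j(q)\lesssim\sum_{F\in\mathcal F,\ h_F\gtrsim\ell_j}\frac{\ell_j}{h_F}\,h_F^d[q]_F^2,$$
which gives both assertions. ∎

### 4.2 Boundedness of the divergence

**Lemma 4.** *If $Q$ is blocked and $w\in\mathbb H$, then $\ell(Q)^{-2}\|w\|_{5Q}^2\lesssim L\|\nabla w\|_{5Q}^2$.*

*Proof.* Choose $Q_0\subset3Q$ of the same level with $m(Q_0)>\delta\,\ell(Q)^{d-2}$. Give $Q_0$ the mass $\nu(Q_0)=m(Q_0)$. Divide the mass of each active cube among its children in proportion to their values of $m$, and continue downward.

Every cube $R$ that receives mass satisfies $\nu(R)\le m(R)\le\ell(R)^{d-2}$. The process involves at most $L$ levels and ends at inactive cubes that meet $K$.

If $\hat R$ is the parent of $R$, the $L^1$ Poincaré inequality gives
$$|\bar w_{\hat R}-\bar w_R|\lesssim\ell(R)^{1-d}\int_{3R}|\nabla w| .$$
For a terminal cube $R$, the same bound holds for $|\bar w_R|$. Indeed, $R$ meets a clamped face of an element with $h_T>\ell(R)$. So $w$ vanishes on a flat subset of $3R$ of surface measure $\gtrsim\ell(R)^{d-1}$, and the $W^{1,1}$ trace inequality applies.

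Telescoping along the tree gives
$$
m(Q_0)|\bar w_{Q_0}|\lesssim\int_{3Q_0}|\nabla w|\sum_ig_i,\qquad
g_i=\ell_i^{1-d}\sum_{R\text{ of level }i}\nu(R)\mathbf 1_{3R}.
$$
We have $\|g_i\|_{L^\infty}\lesssim\ell_i^{-1}$ and $\|g_i\|_{L^1}\lesssim m(Q_0)\ell_i$. Therefore $(g_i,g_{i'})\lesssim2^{-|i-i'|}m(Q_0)$, and $\|\sum_ig_i\|^2\lesssim L\,m(Q_0)$. It follows that
$$m(Q_0)|\bar w_{Q_0}|^2\lesssim L\|\nabla w\|_{5Q}^2.$$
The Poincaré inequality on $5Q$ completes the proof. ∎

**Proposition 1.** *For $q\in\mathbb Q$, we have $S_c(q)\lesssim L^2\mathcal N(q)$.*

*Proof.* Fix $w\in\mathbb H$ and any $\pi$ in (5). Set $\pi_Q=0$ on blocked active cubes, and let $\pi^j$ be the resulting piecewise constant function on level $j$. Let $E_j$ be the sum of $\ell_j^d(\pi_Q-\pi_{Q'})^2$ over *all* links of level $j$. Then
$$
\sum_{j\ge0}E_j^{1/2}\lesssim L^{1/2}\mathcal N(q,\pi)^{1/2}. \tag{6}
$$
To see this, use the Cauchy–Schwarz inequality and the first bound of Lemma 3 on the levels with $\ell_j\ge h/2$, and the second bound on the remaining levels.

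We refer to the sides of cubes as facets. For an oriented facet $\sigma$ of level $j$, put $w_\sigma=\int_\sigma w\cdot n$. If $Q$ is an adjacent cube of that level, the trace inequality gives
$$
|w_\sigma|\lesssim\ell_j^{d/2}\big(\ell_j^{-1}\|w\|_Q+\|\nabla w\|_Q\big). \tag{7}
$$
If one of the two adjacent cubes, or one of their parents, is a blocked cube $R$, then Lemma 4 gives
$$
|w_\sigma|\lesssim L^{1/2}\ell_j^{d/2}\|\nabla w\|_{5R}. \tag{8}
$$

Call a facet clear if both adjacent cubes are clear, and define
$$b_j=\sum_{\sigma\text{ clear, of level }j}[\pi^j]_\sigma w_\sigma .$$
Jumps are oriented so that the sum over all facets would equal $(\pi^j,\operatorname{div}w)$. By (7), $|b_0|\lesssim E_0^{1/2}\|w\|_{\mathbb H}$.

As $j\to\infty$, the functions $\pi^j$ stay bounded and converge to $q$ in $L^2$. For the fixed mesh, the number of facets that are not clear grows at most like $\ell_j^{1-d}$. By (8), their contribution tends to zero. Hence $b_j\to(q,\operatorname{div}w)$.

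It remains to compare consecutive levels. For $j\ge1$, let $e_j$ equal $\pi^j-\pi^{j-1}$ on the level-$j$ cubes that are linked to their parents, and zero elsewhere. Then $\|e_j\|^2\le E_j$. Splitting each coarse flux into fine fluxes gives
$$
b_j-b_{j-1}=(e_j,\operatorname{div}w)+\sum_{\sigma\text{ of level }j}c_\sigma w_\sigma,
$$
where
$$
c_\sigma=[\pi^j]_\sigma\mathbf 1_{\{\sigma\text{ is clear}\}}
-[\pi^{j-1}]_\sigma\mathbf 1_{\{\sigma\text{ lies in a clear facet of level }j-1\}}-[e_j]_\sigma .
$$
Each $c_\sigma$ is a sum of at most four differences along nearby links. Therefore $\ell_j^d\sum_\sigma c_\sigma^2\lesssim E_j+E_{j-1}$.

If both cubes adjacent to $\sigma$ and their parents are clear, then $c_\sigma=0$. In every other case (8) applies. By bounded overlap,
$$|b_j-b_{j-1}|\lesssim L^{1/2}(E_j+E_{j-1})^{1/2}\|\nabla w\| .$$
Summing over $j$ and using (6), we obtain $|(q,\operatorname{div}w)|\lesssim L\,\mathcal N(q,\pi)^{1/2}\|w\|_{\mathbb H}$. Now minimize over $\pi$. ∎

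### 4.3 Flattening small obstacles

In three dimensions, a clear cube may contain many obstacles of different sizes, with no separation between them. We construct approximate coordinates that are constant on each obstacle. We treat one scale at a time, using McShane's formula [22]. The Lipschitz constant is allowed to grow only slightly at each scale.

**Lemma 5.** *Let $B_i$ be finitely many closed balls in $\mathbb R^3$ with radii $r_i$. Put*
$$r=\sum_ir_i,\qquad n=1+\lceil\log_2(r/\min_ir_i)\rceil .$$
*There is a smooth function $g$ such that $\nabla g=0$ on every $B_i$ and*
$$|g(x)-x_1|\le16r,\qquad|\nabla g|\le2,\qquad\|\nabla^2g\|_{L^2(\mathbb R^3)}^2\lesssim n^4r .$$

*Proof.* For $0\le k\le n$, set $t_k=2^{1-k}r$ and $\Lambda_k=1+k/n$.

*Auxiliary balls.* At step $k$, call the index $i$ *large* if $r_i\ge8nt_k$, and *small* otherwise. All indices are small at step $0$, and a large index stays large. Start with $B_i^0=2B_i$. Obtain the concentric ball $B_i^{k+1}$ from $B_i^k$ by reducing the radius by $4nt_k$ if $i$ is large, and by leaving it unchanged otherwise.

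If $i$ first becomes large at step $k_0<n$, the total reduction is $8n(t_{k_0}-t_n)\le r_i-8nt_n$. Since also $t_n\le r_i$, every ball $B_i^n$ has radius at least $r_i+t_n$.

Let $\rho_k(x,y)$ be the infimum, over polygonal paths from $x$ to $y$, of the length traveled outside the small balls $B_i^k=2B_i$. A function is $\Lambda$-Lipschitz for $\rho_k$ exactly when it is $\Lambda$-Lipschitz in the usual sense and constant on each small ball.

*Construction.* We define $\Lambda_k$-Lipschitz functions $f_k$ and $g_k$ such that
$$
f_k\text{ is constant on each }B_i^k,\qquad|f_k-g_k|\le2t_k. \tag{9}
$$
Take $g_0(x)=x_1$ and $f_0(x)=\inf_y\{y_1+\rho_0(x,y)\}$. Projecting a path onto the line through its ends shows that $\rho_0(x,y)\ge|x-y|-4r$. Thus (9) holds for $k=0$.

For the step from $k$ to $k+1$, write $t=t_k$ and $\rho=\rho_k$. Let $Z$ be the union of the balls $B_i^{k+1}$ with $i$ large at step $k$. Define
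$$
\tilde g(x)=\inf_y\{g_k(y)+\Lambda_{k+1}\rho(x,y)\},\qquad z(x)=\rho(x,Z)/n,
$$
with $z=\infty$ if $Z$ is empty. Let $f_{k+1}(x)$ be the point of the interval $[f_k(x)-z(x),\,f_k(x)+z(x)]$ closest to $\tilde g(x)$. Finally, set
$$g_{k+1}=\eta_{k+1}*f_{k+1},$$
where $\eta_k$ is a standard radial mollifier of radius $t_k$.

The function $\tilde g$ and, when finite, the functions $f_k\pm z$ are $\Lambda_{k+1}$-Lipschitz for $\rho$. Hence so is $f_{k+1}$. Moreover $f_{k+1}=f_k$ on $Z$. Since $\Lambda_{k+1}\le2$, this proves (9) for $k+1$.

*Size of the correction.* By (9),
$$
g_k(y)+\Lambda_{k+1}\rho(x,y)\ge f_k(x)-2t+\rho(x,y)/n. \tag{10}
$$
Together with $\tilde g\le g_k$, this gives $|\tilde g-f_k|\le2t$. So $e_k:=f_{k+1}-g_k$ satisfies $|e_k|\le4t$.

Let $s(x)$ be the sum of the diameters of the small balls that meet the closed ball $B(x,5nt)$. We claim that
$$
|e_k(x)|\le4\min\{t,s(x)\}. \tag{11}
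$$
We may assume $s(x)<t$. Then
$$
\rho(x,y)<4nt\quad\Longrightarrow\quad|x-y|\le\rho(x,y)+s(x). \tag{12}
$$
To see this, follow a nearly optimal path until it reaches $y$ or $\partial B(x,5nt)$, and record its distance from $x$. The parts inside small balls account for a set of distances of measure at most $s(x)$. The other parts account for at most their length. The total is less than $5nt$, so the sphere is not reached, and (12) follows.

Now consider the expression $g_k(y)+\Lambda_{k+1}\rho(x,y)$. If $\rho(x,y)\ge4nt$, it is at least $g_k(x)$, by (9) and (10). Otherwise it is at least $g_k(x)-2s(x)$, by (12). Hence
$$|\tilde g(x)-g_k(x)|\le2s(x).$$

Next, $g_k(x)$ lies in the interval that defines $f_{k+1}(x)$. If $\rho(x,Z)\ge2nt$, this follows from (9). Otherwise $k\ge1$, and (12) places $x$ within distance $3nt$ of $Z$. Then $B(x,t)$ lies in a large ball $B_i^k$, so $g_k(x)=f_k(x)$. Projection onto an interval is a contraction, and (11) is proved.

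*Conclusion.* The small balls have radii less than $16nt$. Thus (11) gives
$$\|e_k\|^2\le16t\int s(x)\,dx\lesssim n^3t_k^4r .$$
Take $g=g_n$. It is $2$-Lipschitz and constant on each $B_i$. Radial mollification preserves $x_1$, so
$$g-x_1=\sum_{k<n}\eta_n*\cdots*\eta_{k+1}*e_k .$$
This gives $|g-x_1|\le4\sum_kt_k\le16r$.

Finally, $|\hat\eta_k|\le1$, and $\sum_k|t_k\omega|^4|\hat\eta_k(\omega)|^2\lesssim1$ uniformly in the frequency $\omega$. The Plancherel identity and the Cauchy–Schwarz inequality therefore yield
$$\|\nabla^2g\|^2\lesssim\sum_{k<n}t_k^{-4}\|e_k\|^2\lesssim n^4r.\qquad∎$$

**Corollary 1.** *For every clear cube $Q$ of side $\ell\ge h/2$, there is a smooth map $\Phi_Q:\mathbb R^d\to\mathbb R^d$ such that $\nabla\Phi_Q=0$ on $K\cap3Q$ and*
$$
|\Phi_Q(x)-x|\le\ell/4,\qquad|\nabla\Phi_Q|\lesssim1,\qquad\|\nabla^2\Phi_Q\|^2\lesssim L^{\gamma-1}\ell^{d-2}. \tag{13}
$$

*Proof.* If $K\cap3Q$ is empty, take the identity. This is always the case for $d=2$, where $m$ takes only the values $0$ and $1$.

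Let $d=3$. By induction in the definition of $m$, the set $K\cap Q'$ is covered by dyadic cubes whose side lengths add up to $m(Q')$. Thus $K\cap3Q$ is covered by balls with radii at least $h/2$ and total radius $r\le27\delta\ell$. Apply Lemma 5 to each coordinate, and note that $n\lesssim L$ and $16\sqrt3\cdot27\delta<1/4$. ∎

### 4.4 The inf-sup condition

**Proposition 2.** *For $q\in\mathbb Q$, we have $\mathcal N(q)\lesssim L^\gamma S_c(q)$.*

*Proof.* Fix a smooth function $\zeta$ with integral one, supported in the open ball $B(0,1/4)$. For each cube $Q$ as in Corollary 1, define
$$
\Psi_Q=\frac{\Phi_Q-x_Q}{\ell(Q)},\qquad\theta_Q=\zeta(\Psi_Q)\det\nabla\Psi_Q .
$$
By (13), $\theta_Q$ is supported in $Q$ and $|\theta_Q|\lesssim\ell(Q)^{-d}$.

We use the homotopy formula of degree theory. For smooth maps $\Psi_0,\Psi_1$, put $\Psi_t=(1-t)\Psi_0+t\Psi_1$. Then
$$
\begin{gathered}
\zeta(\Psi_1)\det\nabla\Psi_1-\zeta(\Psi_0)\det\nabla\Psi_0=\operatorname{div}w,\\
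w=\int_0^1\zeta(\Psi_t)\operatorname{adj}(\nabla\Psi_t)(\Psi_1-\Psi_0)\,dt .
\end{gathered}\tag{14}
$$
This follows by differentiating in $t$, because the columns of $\operatorname{adj}(\nabla\Psi_t)$ are divergence-free. Applied to $\Psi_Q$ and $(x-x_Q)/\ell(Q)$, it shows that $\int\theta_Q=1$.

Now let $QQ'$ be a link of level $j$ with an active end. Let $w_{QQ'}$ be the field (14) for $\Psi_0=\Psi_Q$ and $\Psi_1=\Psi_{Q'}$. If $\zeta(\Psi_t(x))\ne0$, then (13) gives
$$
\Big|(1-t)\frac{x-x_Q}{\ell(Q)}+t\,\frac{x-x_{Q'}}{\ell(Q')}\Big|<\frac12 .
$$
So $x$ lies in the convex hull of the balls inscribed in $Q$ and $Q'$. Since $Q\cup Q'$ is convex, $w_{QQ'}$ is supported in $Q\cup Q'\subset3Q\cap3Q'$.

Both $\nabla\Psi_Q$ and $\nabla\Psi_{Q'}$ vanish on the part of $K$ in this set. Hence $w_{QQ'}\in\mathbb H$. On the support we have $|\Psi_Q-\Psi_{Q'}|\lesssim1$, and therefore
$$
|w_{QQ'}|\lesssim\ell_j^{1-d},\qquad
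|\nabla w_{QQ'}|\lesssim\ell_j^{-d}+\ell_j^{1-d}\big(|\nabla^2\Phi_Q|+|\nabla^2\Phi_{Q'}|\big).
$$
We conclude that
$$
\operatorname{div}w_{QQ'}=\theta_{Q'}-\theta_Q,\qquad\|w_{QQ'}\|_{\mathbb H}^2\lesssim L^{\gamma-1}\ell_j^{-d}. \tag{15}
$$

Set $\tilde\pi_Q=(q,\theta_Q)$. Summing over the links of level $j$ with an active end, define
$$
\tilde E_j=\ell_j^d\sum(\tilde\pi_{Q'}-\tilde\pi_Q)^2,\qquad
w_j=\ell_j^d\sum(\tilde\pi_{Q'}-\tilde\pi_Q)\,w_{QQ'} .
$$
By (15) and bounded overlap, $(q,\operatorname{div}w_j)=\tilde E_j$ and $\|w_j\|_{\mathbb H}^2\lesssim L^{\gamma-1}\tilde E_j$. Hence $\tilde E_j\lesssim L^{\gamma-1}S_c(q)$.

In (5), choose $\pi_Q=\tilde\pi_Q$ on the clear active cubes. At an inactive end of a link, the value $\pi_Q$ is prescribed by $q$. There we have $|\pi_Q-\tilde\pi_Q|\lesssim\operatorname{osc}_Qq$, because $\int\theta_Q=1$ and $\|\theta_Q\|_{L^1}\lesssim1$. At most $L$ levels contribute, so Lemmas 2 and 3 give
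$$
\mathcal N(q)\lesssim J(q)+\sum_jJ_j(q)+\sum_j\tilde E_j\lesssim L^\gamma S_c(q).\qquad∎
$$

**Theorem 1.** *Under Assumption A, the network (5) has $O(NL)$ edges, can be constructed in $O(NL)$ operations, and satisfies*
$$
L^{-\gamma}\mathcal N(q)\lesssim\sup_{u\in\mathbb U}\frac{(q,\operatorname{div}u)^2}{\|\epsilon(u)\|^2}\lesssim L^2\mathcal N(q)\qquad\text{for all }q\in\mathbb Q,
$$
*where $\gamma=1$ for $d=2$ and $\gamma=5$ for $d=3$.*

*Proof.* The size and cost were established in Section 4.1. The inequalities follow from Lemma 2 and Propositions 1 and 2. ∎

**Remark 1.** The result transfers to Lagrange pressures $q$ of any fixed degree. Let $q_0\in\mathbb Q$ equal one nodal value of $q$ on each element. Test fields in $H_0^1(T)^d$ give $\|q-q_0\|^2\lesssim S_c(q)$. Since $S_c(e)\lesssim\|e\|^2$ for every $e\in L^2$,
$$S_c(q)\eqsim\|q-q_0\|^2+S_c(q_0).$$
The first term is equivalent to a graph Laplacian on the pressure nodes. So a network representation also holds for every conforming pair with such pressures that has a uniformly bounded Fortin operator on $\mathbb H$.

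## 5 Block diagonal preconditioners

Let $\mathcal F_v$ be the set of faces that carry a flux unknown $v_F=\int_Fv\cdot n_F$. Let $\kappa_F$ be the largest value of $\kappa$ on the elements adjacent to $F$. Define
$$
\begin{aligned}
\hat a(u,v)&=\mu\sum_Th_T^{d-2}\sum_{z,z'\in T}|u(z)-u(z')|^2+\sum_{F\in\mathcal F_v}\kappa_Fh_F^{2-d}v_F^2,\\
\hat\Sigma(\varphi,p)&=\frac{\mathcal N(\varphi)}{\mu L^\gamma}
+\sum_{F\in\mathcal F_v}\frac{h_F^{d-2}}{\kappa_F}[p]_F^2
+\sum_T|T|\Big(\frac{(\varphi_T-p_T)^2}{\lambda_T}+\xi_Tp_T^2\Big),
\end{aligned}\tag{16}
$$
where $z,z'$ run over the Lagrange nodes of $T$.

### 5.1 Matrix form

The first sum in $\hat a$ consists of $d$ copies of a grounded graph Laplacian $G_u$, as in [14]. The second sum has a diagonal matrix $D_v$.

Before minimization over $\pi$, the form $\hat\Sigma$ is also that of a graph Laplacian $G_p$. Its vertices are two copies of $\mathcal T$, the clear active cubes and the ground.

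Delete the connected components of this graph that contain only cubes. In each remaining component that does not contain the ground, fix one pressure unknown to zero. By (17) below, this removes exactly the kernel of (3). An example is the constant pressure in fully clamped Stokes flow. We assume that this normalization has been made.

Let $R$ be the restriction from the graph vertices to the pressure unknowns. The inverse of a Schur complement is a principal submatrix of the inverse, so $\hat\Sigma^{-1}=RG_p^{-1}R^T$. The preconditioner is
$$
P=\begin{pmatrix}I_d\otimes G_u^{-1}&&\\&D_v^{-1}&\\&&RG_p^{-1}R^T\end{pmatrix}.
$$

To apply it, we use the following theorem of Kyng and Sachdeva [13]. Let $G$ be the Laplacian of a connected graph with $n$ vertices, $M$ edges and positive weights. In $O(M\log^3n)$ expected operations, one can compute a matrix $\tilde G$ in Cholesky-factored form, with $O(M\log^3n)$ nonzero entries in the factor, such that $\frac12G\le\tilde G\le\frac32G$ with high probability.

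Let $\tilde P$ be obtained from $P$ by making this replacement for $G_u$ and $G_p$. Operations are counted in exact arithmetic.

**Theorem 2.** *Let Assumption A hold and let $\mu$ be constant. Uniformly in the elementwise values $\lambda\in(0,\infty]$, $\kappa\in(0,\infty)$ and $\xi\in[0,\infty)$, the system (3) satisfies*
$$
\operatorname{cond}(P\mathcal A)\lesssim L^{3/2}\quad(d=2),\qquad
\operatorname{cond}(P\mathcal A)\lesssim L^{7/2}\quad(d=3).
$$
*With high probability the same bounds hold for $\tilde P$. Its expected setup cost and its cost per application are $O(NL^4)$. MINRES then reduces the preconditioned residual norm by a factor $\tau\in(0,1)$ in*
$$O\big(NL^{5+\gamma/2}\log(2/\tau)\big)$$
*operations. In particular, these statements hold for the Stokes equations.*

*Proof.* By scaling on each element, the first sum in $\hat a$ is equivalent to $\mu\|\nabla u\|^2$. By (4), this is equivalent to $\mu\|\epsilon(u)\|^2$. Scaling also shows that the second sum is equivalent to $\|\kappa^{1/2}v\|^2$. Thus $\hat a\eqsim a$.

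Since $(\operatorname{div}v,p)=\sum_{F\in\mathcal F_v}v_F[p]_F$, we have
$$
\Sigma(\varphi,p)\eqsim\frac{S(\varphi)}{\mu}+\sum_{F\in\mathcal F_v}\frac{h_F^{d-2}}{\kappa_F}[p]_F^2+c\big((\varphi,p),(\varphi,p)\big).
$$
Theorem 1 now gives, both before and after normalization,
$$
c\le\hat\Sigma\lesssim\Sigma\lesssim L^{\gamma+2}\hat\Sigma. \tag{17}
$$
Lemma 1 yields the condition number bound $O(L^{1+\gamma/2})$. Replacing the Laplacians by their approximate factorizations changes the blocks only by constant factors.

The graphs have $O(NL)$ edges, and $\log(NL)\lesssim L$. This gives the costs of setup and application. MINRES needs $O(\operatorname{cond}(\tilde P\mathcal A)\log(2/\tau))$ steps [2]. ∎

The network can also be used directly in the three-field formulation. It then replaces the pressure block of the preconditioner $P_3^{III}$ of [1].

**Corollary 2.** *Let Assumption A hold, let $\mu$ be constant, and suppose that (2) is nonsingular. Let $A_u$ and $A_v$ be its displacement and flux blocks. Put $\hat\Sigma_p(p)=\min_{\varphi\in\mathbb Q}\hat\Sigma(\varphi,p)$. Then the preconditioner $\operatorname{diag}(A_u,A_v,\hat\Sigma_p)^{-1}$ gives (2) a condition number $O(L^{1+\gamma/2})$, uniformly in $\lambda$, $\kappa$ and $\xi$.*

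*Proof.* Quadratic duality gives
$$
\sup_{u\in\mathbb U}\frac{(p,\operatorname{div}u)^2}{2\mu\|\epsilon(u)\|^2+\|\lambda^{1/2}\Pi\operatorname{div}u\|^2}
=\min_{\varphi\in\mathbb Q}\Big\{\frac{S(\varphi)}{2\mu}+\|\lambda^{-1/2}(p-\varphi)\|^2\Big\}.
$$
So the pressure Schur complement of (2) is $\min_\varphi\Sigma(\varphi,p)$. Minimize (17) over $\varphi$ and apply Lemma 1. ∎

### 5.2 Comparison with other Schur complement approximations

The two kinds of links have familiar counterparts. Links between parents and children measure the variation of the pressure inside a pore, which is the role of the mass matrix in [1]. Links between neighboring cubes of side $\ell$ discretize a Darcy energy with permeability $\ell^2$. In a channel of width comparable to $\ell$, this is the Poiseuille scaling behind [7, 8].

The quantity $m(Q)$ determines where each kind of link is present. No periodicity, channel direction or segmentation into pores has to be supplied.

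## 6 Concluding remarks

Up to powers of $L$, the Stokes Schur complement is the energy of a sparse resistor network, whatever the shape of the clamped boundary. Under Assumption A and for constant shear modulus, preconditioning the Stokes and Biot systems therefore reduces to scalar graph Laplacians and a diagonal matrix.

The estimates depend logarithmically on $H/h$, whereas those of [1] are independent of $h$ but depend on the domain. The exponents and the threshold $\delta$ have not been optimized, and no numerical experiments are reported. Traction boundaries of arbitrary shape, for which (4) can fail to be uniform, are not covered. Neither is a shear modulus of unbounded contrast.
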